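\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\din}{d_{\mathrm{in}}}
\newcommand{\dout}{d_{\mathrm{out}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}

\title{Sample-Optimal Quantum Process Tomography\\ with Limited Quantum Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much easier does process tomography become if a few qubits survive each use of the channel? We let the learner have an unlimited quantum computer, which exchanges $\log_2m$ qubits and any number of bits with each use. We prove that learning a channel $\C^{\din\times\din}\to\C^{\dout\times\dout}$ of Kraus rank at most $r$ to small diamond error $\eps$ takes $\Theta\big(\din\dout r^2/(\min\{m,r\}\eps^2)\big)$ uses, whenever $\dout\ge2$ and $2\din/\dout\le r\le\din\dout$. In particular, the bound $\Omega(\din^3\dout^3/\eps^2)$ of Oufkir (2023) holds for adaptive, coherent learners that exchange a constant number of qubits per use. Without a rank promise, we also find the optimal dependence on the dimension of the ancilla.
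\end{abstract}

In quantum process tomography, a learner uses an unknown channel $\cN$ several times and must describe a channel within diamond distance $\eps$ of it. Oufkir \cite{Ouf23} showed that $\tilde\Theta(\din^3\dout^3/\eps^2)$ uses are necessary and sufficient when the experiments are fixed in advance and are incoherent, meaning that each one ends with a complete measurement. A learner that keeps everything coherent needs only $\Theta(\din^2\dout^2/\eps^2)$ uses \cite{MB25,CGO26}. The first learner receives no qubit from an experiment, while the second receives a system of dimension $\din\dout$. We determine the complexity at every point between the two.

\textbf{Contribution} We measure a strategy by its \emph{bandwidth} $m$, the dimension of the quantum system that connects one use of the channel to the learner's memory (see Section~\ref{sec:pre}). The memory is unlimited and classical communication is free. For channels of Kraus rank at most $r$, with $\dout\ge2$, $2\din/\dout\le r\le\din\dout$ and $\eps\le10^{-7}$, the optimal number of uses is
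\begin{equation}\label{eq:main}
\Theta\left(\frac{\din\dout\,r^2}{\min\{m,r\}\,\eps^2}\right),
\end{equation}
with universal constants (Theorems~\ref{thm:lb} and~\ref{thm:rank}). Thus $q\le\log_2r$ qubits per use save a factor $\Theta(2^q)$, and further qubits save at most a constant. The lower bound allows two-way quantum communication and coherent adaptivity. The algorithm only sends qubits towards the memory.

Without a rank promise, suppose also that each input is freshly prepared with an ancilla of dimension at most $k$. The complexity is then
\begin{equation}\label{eq:anc}
\Theta\left(\frac{\din^3\dout^3}{\min\{m,\ k\dout,\ \din\dout\}\,\eps^2}\right),
\end{equation}
and a non-adaptive algorithm attains it (Theorem~\ref{thm:full}). Our bounds also separate the roles of the input and the output. In the following table of optimal complexities, the off-diagonal entries are new.
\begin{center}
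\begin{tabular}{l|cc}
 & output measured at once & output stored\\ \hline
no ancilla & $\din^3\dout^3/\eps^2$ & $\din^3\dout^2/\eps^2$\\
ancilla stored & $\din^2\dout^3/\eps^2$ & $\din^2\dout^2/\eps^2$
\end{tabular}
\end{center}
So ancillas, which do not help in the setting of \cite{Ouf23}, are worth a factor $\din$ once joint measurements are allowed.

The lower bound rests on one observation: each branch of a step of bandwidth $m$ sees at most $m$ directions in the environment of the channel, and the other directions can be rotated away. For the upper bounds, we build a readout of the stored systems whose noise is exactly Gaussian before squaring. For low rank we then search for a good input state, after a dimension reduction that makes the search cost no logarithmic factor.

\textbf{Related work} The best previous results concern the two ends of \eqref{eq:main}. For incoherent strategies, the upper bound of \cite{Ouf23} builds on \cite{SKKG22}. Bravo-Prieto, Gong and Mele \cite{BGM26} removed its logarithm and extended the lower bound to classical adaptivity. Chen and Oufkir \cite{CO26a} proved the bounds $\Omega(\din\dout r^2/\eps^2)$ and $\cO(\din\dout r^2\log(2\din)/\eps^2)$ for Kraus rank $r$. For unrestricted strategies the complexity is $\Theta(\din\dout r/\eps^2)$ when $r\dout>\din$ \cite{MB25,CGO26,CO26b}. Both \cite{BGM26} and \cite{CO26b} ask what limited quantum memory can achieve. We answer this when the limit is placed on the qubits exchanged per use.

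For states, the tradeoff in a different resource, the number of copies measured jointly, is known \cite{CLL24,KLMR26,NZ26}. Limits on the qubits sent per copy were studied for state certification in \cite{DSW26,CDSW26}. The classical analogue of our problem is distribution learning under communication constraints \cite{BHO20}.

We borrow several techniques. The lower bound controls the trace of the Fisher information, as in \cite{GM00,BHO20,CO26a,NZ26}. It uses the freedom in the Kraus representation as in \cite{FI08,DM14}, and an integration by parts in the spirit of the van Trees inequality \cite{GL95}. Our readout is a Poissonized form of the reduction from mixed to pure states \cite{TWZ25,PSTW25}, followed by the covariant measurement of \cite{Hay98}. Medians of means over a net appear in \cite{LM19}. From \cite{CO26a} we take three ideas for low rank: a regularized Nystr\"om residual, its estimation through trace preservation, and the choice of inputs by matrix multiplicative weights.

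\section{Preliminaries}\label{sec:pre}
Let $D=\din\dout$, and let $\|\cdot\|_p$ be the Schatten norms. We write $A\lesssim B$ if $A\preceq cB$ for a universal constant $c$. A scalar added to a matrix is a multiple of the identity. An operator $G$ on $\C^{\din}$ acts on $\C^D=\C^{\din}\otimes\C^{\dout}$ as $G\otimes I$.

The Choi matrix of $\cN$ is $C=\sum_{i,j}\ket i\bra j\otimes\cN(\ket i\bra j)$. Choi matrices are characterized by $C\succeq0$ and $\tr_2C=I$. If $\cN$ has Kraus operators $A_1,\dots,A_r$, then $C=KK^\dagger$, where $K\in\C^{D\times r}$ has columns $K_e=\sum_i\ket i\otimes A_e\ket i$. We always assume $\din/\dout\le r\le D$, which is the range of possible Kraus ranks. For $\Delta\in\C^{D\times D}$ and a matrix $X$ with $D$ rows, put
\[
\|\Delta\|_\diamond=\max_{G\in\C^{\din\times\din},\,\|G\|_2=1}\|G\Delta G^\dagger\|_1,\qquad
\|X\|_\star=\|\tr_2XX^\dagger\|_\infty^{1/2}=\max_{\|\psi\|=1}\|(\bra\psi\otimes I)X\|_2 .
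\]
The diamond distance between two channels is $\|C-C'\|_\diamond$. Taking $G=I/\sqrt{\din}$, and using H\"older's inequality, we get
\begin{equation}\label{eq:norms}
\|\Delta\|_1/\din\le\|\Delta\|_\diamond\le\sqrt{\dout}\,\|\Delta\|_\star\le\dout\|\Delta\|_\infty .
\end{equation}
Moreover, $\pm\Delta\preceq R$ implies $\|\Delta\|_\diamond\le\|\tr_2R\|_\infty$. An algorithm \emph{learns} a class of channels if, for each of them, it returns a Choi matrix $\hat C$ with $\|\hat C-C\|_\diamond\le\eps$ with probability at least $2/3$.

A strategy consists of $N$ steps, each using the channel once, and a final measurement of the memory. Random seeds are free and measurements have finitely many outcomes. Expanding the operations before and after the channel in Kraus operators, a step acts on the memory as
\begin{equation}\label{eq:step}
\rho\mapsto\sum_x\sum_{e=1}^r\cL_x(K_e)\,\rho\,\cL_x(K_e)^\dagger .
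\end{equation}
Here each $\cL_x$ is a linear map from $\C^D$ to operators between the old and new memory spaces. These maps do not depend on the channel, and \eqref{eq:step} preserves the trace for every channel. The strategy has \emph{bandwidth} $m$ if every step has such a representation in which all the linear maps $\cL_x$ have rank at most $m$. Every strategy has bandwidth $D$.

\paragraph{One-way strategies} At each step, the learner obtains classical instructions by measuring its memory. It prepares a fresh state on $\C^k\otimes\C^{\din}$ and applies $\mathrm{id}\otimes\cN$. It then applies an instrument that leaves a classical outcome and a system $\C^m$, and stores both. Each $\cL_x$ factors through $\C^k\otimes\C^{\dout}$ and through $\C^m$, so the strategy has bandwidth $\min\{m,k\dout\}$. Incoherent strategies are the case $m=1$. The strategy is \emph{non-adaptive} if the inputs and instruments are chosen in advance.

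\paragraph{Two-way strategies} The channel sits in a station that is reset after each use. During a step, the station and the memory interact using any number of bits and $q$ qubits in total. Fix the classical messages, the local Kraus operators and a final basis state of the station. Expanding the transmitted qubits in a basis, as in \cite{Kre95}, gives $\cL_x(v)=\sum_{z\in\{0,1\}^q}f_z(v)U_z$ with linear forms $f_z$ and fixed operators $U_z$. So the strategy has bandwidth $2^q$. Similarly, a learner that measures each output by itself has bandwidth $\din$, however its inputs are entangled with the memory: $\cL_x(K_e)$ then depends only on a row vector $\bra{\phi_x}A_e$.

\medskip
A \emph{Gaussian matrix} has independent standard complex Gaussian entries. We use Gaussian concentration, Bernstein's inequality and the following facts \cite{Pis86,Ver18}.
\begin{itemize}
\item[(F1)] For a locally Lipschitz function $f$ of Gaussian variables and $p\ge2$, we have $\|f-\E f\|_{L^p}\lesssim\sqrt p\,\big\||\nabla f|\big\|_{L^p}$.
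\item[(F2)] If $S$ is Gaussian with $m$ rows, then $\E\|SA\|_\infty\lesssim\|A\|_2+\sqrt m\|A\|_\infty$.
\item[(F3)] The unit sphere of $\C^d$ has a $1/4$-net with at most $9^{2d}$ points. The norm of a linear map or a sesquilinear form is at most twice its maximum over such nets.
\end{itemize}

\section{Lower bound}
The following theorem gives the lower bounds in \eqref{eq:main} and, with $r=D$, in \eqref{eq:anc} and in the table.

\begin{theorem}\label{thm:lb}
Let $\dout\ge2$, $2\din/\dout\le r\le D$ and $\eps\le10^{-7}$. Every strategy of bandwidth $m$ that learns channels of Kraus rank at most $r$ has
\[
N=\Omega\left(\frac{\din\dout r^2}{\min\{m,r\}\,\eps^2}\right).
\]
\end{theorem}

\begin{proof}
Regrouping indices identifies $\mathcal S=\{K\in\C^{D\times r}:\tr_2KK^\dagger=I\}$ with the $\din\times r\dout$ matrices that have orthonormal rows. Draw $K$ uniformly from $\mathcal S$. Fix a seed for which the average success probability is at least $2/3$. Let $p_y(K)$ be the probability of the final outcome $y$, and let $C_y$ be the corresponding estimate.

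We perturb $K$ along the complex space of tangent vectors
\[
H_K=\{Z\in\C^{D\times r}:\tr_2ZK^\dagger=0\}.
\]
It has dimension $\din\nu$, where $\nu=r\dout-\din\ge\din$. Take an orthonormal basis $\{Z_a\}$ of $H_K$, let $\mathcal B=\{Z_a\}\cup\{\mathrm iZ_a\}$, and define the total Fisher information
\[
\cF(K)=\sum_{Z\in\mathcal B}\ \sum_{y:\,p_y(K)>0}\frac{(\partial_Zp_y(K))^2}{p_y(K)} .
\]
We first show that it grows slowly with the number of steps.

\begin{lemma}\label{lem:fisher}
For almost every $K$, we have $\cF(K)\le8N\dout\min\{m,r\}$.
\end{lemma}
\begin{proof}
Consider one step. For $Y\in\C^{D\times r}$ put $V_x(Y)=\sum_e\cL_x(Y_e)\otimes\ket e$. Define positive linear maps by $\Lambda_x(vw^\dagger)=\cL_x(w)^\dagger\cL_x(v)$ and $\Lambda=\sum_x\Lambda_x$. For every $r\times r$ matrix $U$,
\[
V_x(YU)=(I\otimes U^T)V_x(Y),\qquad V_x(Y')^\dagger V_x(Y)=\Lambda_x(YY'^\dagger).
\]
Trace preservation says that $\Lambda$ maps every Choi matrix to $I$. Applying this to $I/\dout$ and to its small perturbations gives
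\begin{equation}\label{eq:Lambda}
\Lambda(I)=\dout I,\qquad\Lambda(X)=0\ \text{ whenever }\tr_2X=0 .
\end{equation}
The step is dilated by the isometry $\sum_xV_x(K)\otimes\ket x$, whose registers $e$ and $x$ are discarded.

Let $\Pi_x$ be the projector on $\C^r$ whose kernel is that of $w\mapsto\cL_x(Kw)$. Then $\tr\Pi_x\le\min\{m,r\}$ and $V_x(K)=V_x(K\Pi_x)$. Since $\mathcal S$ is a connected real analytic manifold, the rank of $\Pi_x$ takes its maximal value on an open set of full measure. Fix $K$ in this set for all steps and all $x$. The projectors are then smooth near $K$.

Let $K(s)$ be a curve in $\mathcal S$ through $K$ with velocity $Z\in H_K$. Dots denote derivatives at $s=0$. Differentiating $V_x(K)=V_x(K\Pi_x)$ gives
\[
V_x(Z)=V_x(Z\Pi_x)+V_x(K\dot\Pi_x).
\]
The matrix $\Omega_x=\dot\Pi_x\Pi_x-\Pi_x\dot\Pi_x$ is anti-Hermitian. Since $\Pi_x\dot\Pi_x\Pi_x=0$, we have $V_x(K\Omega_x)=V_x(K\Pi_x\Omega_x)=-V_x(K\dot\Pi_x)$. Now use the dilation
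\[
V(s)=\sum_xV_x\big(K(s)e^{s\Omega_x}\big)\otimes\ket x ,
\]
which differs from the previous one by a unitary on the discarded registers. Its derivative is $\dot V=\sum_xV_x(Z\Pi_x)\otimes\ket x$. By \eqref{eq:Lambda},
\[
V^\dagger\dot V=\sum_x\Lambda_x(Z\Pi_xK^\dagger)=\sum_xV_x(K\Pi_x)^\dagger V_x(Z)=\Lambda(ZK^\dagger)=0 .
\]
The sum of $Z\Pi_xZ^\dagger$ over an orthonormal basis of $\C^{D\times r}$ is $(\tr\Pi_x)I$. Hence
\begin{equation}\label{eq:onestep}
\sum_{Z\in\mathcal B}\dot V^\dagger\dot V=\sum_x\Lambda_x\Big(\sum_{Z\in\mathcal B}Z\Pi_xZ^\dagger\Big)\preceq2\min\{m,r\}\,\dout I .
\end{equation}

The purified final state is $\Psi=V^{(N)}\cdots V^{(1)}\Psi_0$. Its derivative is a sum of $N$ terms, which are pairwise orthogonal because $V^\dagger\dot V=0$ at each step. So \eqref{eq:onestep} gives $\sum_{Z\in\mathcal B}\|\dot\Psi\|^2\le2N\dout\min\{m,r\}$. For the final POVM $\{M_y\}$, Cauchy--Schwarz gives $\dot p_y^2\le4p_y\langle\dot\Psi|M_y|\dot\Psi\rangle$. Summing over $y$ and $Z$ proves the lemma.
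\end{proof}

Next we show that a successful learner needs a large Fisher information.

\begin{lemma}\label{lem:need}
Let $\delta=10^{-4}$. Then $\sqrt{\din\,\E\cF(K)}\ge\delta Dr/(120\eps)$.
\end{lemma}
\begin{proof}
We begin with a moment of $C$. The matrix $K^\dagger K$ is the partial trace of a uniformly random projector of rank $\din$ on $\C^{\dout}\otimes\C^r$. Put $\kappa=\din/(r\dout)\le1/2$. The traceless part of this projector is isotropic among traceless Hermitian matrices, and has squared $2$-norm $\din(1-\kappa)$. Therefore
\begin{equation}\label{eq:purity}
\E\tr C^2=D\kappa+D(1-\kappa)\frac{r^2-1}{r^2\dout^2-1}\le\min\Big\{\frac{5D}8,\ \frac{2\din^2}r\Big\}.
\end{equation}

Since $r\dout\ge2\din$, we can draw $K'\in\mathcal S$ so that the rows of $K$ and $K'$ form a uniformly random orthonormal family. Given $K$, the law of $K'$ is invariant under phases and has covariance $I/\nu$ on $H_K$. So every real bilinear form $\beta$ satisfies
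\begin{equation}\label{eq:iso}
\E_{K'}\beta(K',K')=\frac1{2\nu}\sum_{Z\in\mathcal B}\beta(Z,Z).
\end{equation}
Let $K(s)=K\cos s+K'\sin s$. The law of the pair $(K(s),\frac d{ds}K(s))$ does not depend on $s$. Define
\[
\tau=\frac{\din\eps}{\delta r},\qquad h(\lambda)=\sqrt{\lambda^2+\tau^2},\qquad\phi_y(K)=\tr h(KK^\dagger-C_y).
\]
Then $\E\big[p_y(K(s))\frac d{ds}\phi_y(K(s))\big]$ is constant in $s$, so $\E[p_y\ddot\phi_y]=-\E[\dot p_y\dot\phi_y]$. The gradient of $\phi_y$ is $2h'(C-C_y)K$, and its $2$-norm is at most $2\sqrt{\din}$. Also, $\dot p_y=0$ wherever $p_y=0$. By \eqref{eq:iso} and Cauchy--Schwarz,
\begin{equation}\label{eq:ibp}
\sum_y\E[p_y\ddot\phi_y]\le\frac{\sqrt{\din\,\E\cF}}\nu .
\end{equation}

We now bound the left side from below. In an eigenbasis of $C-C_y$, with eigenvalues $\lambda_i$, the Daleckii--Krein formula \cite[Chapter~V]{Bha97} gives
\[
\ddot\phi_y=\tr\big[h'(C-C_y)\ddot C\big]+\sum_{i,j}\frac{h'(\lambda_i)-h'(\lambda_j)}{\lambda_i-\lambda_j}\,|\dot C_{ij}|^2 ,
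\]
where the quotient is $h''(\lambda_i)$ if $\lambda_i=\lambda_j$. Here $\dot C=K'K^\dagger+KK'^\dagger$ and $\ddot C=2K'K'^\dagger-2C$. Let $P$ be the spectral projector of $C-C_y$ for $[-\tau,\tau]$. The function $h$ is convex, $|h'|\le1$, and $h''\ge1/(3\tau)$ on this interval. Hence
\begin{equation}\label{eq:hess}
\ddot\phi_y\ge-4\din+\|P\dot CP\|_2^2/(3\tau).
\end{equation}
The matrices $(\ket i\bra j\otimes I)K$ form an orthonormal basis of $H_K^\perp$. So \eqref{eq:iso} gives
\begin{align*}
\frac\nu2\,\E_{K'}\|P\dot CP\|_2^2=\sum_a\|PZ_aK^\dagger P\|_2^2
&=\tr P\,\tr(PC)-\sum_{i,j}\|P(\ket i\bra j\otimes I)CP\|_2^2\\
&\ge\tr P\,\tr(PC)-\din\tr C^2 .
\end{align*}
When the learner succeeds, $\|C-C_y\|_1\le\din\eps$ by \eqref{eq:norms}, so $I-P$ has rank at most $\delta r$. The last expression is then at least
\[
(1-\delta)D\din-D\sqrt{\delta r\tr C^2}-\din\tr C^2 .
\]
When the learner fails, we use $\|P\dot CP\|_2^2\ge0$. With \eqref{eq:purity} we obtain
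\[
\frac\nu2\sum_y\E\big[p_y\|P\dot CP\|_2^2\big]\ge D\din\Big(\frac23(1-\delta)-\sqrt{2\delta}-\frac58\Big)\ge\frac{D\din}{40}.
\]
Combining this with \eqref{eq:ibp}, \eqref{eq:hess} and $\nu\din\le Dr$ gives $\sqrt{\din\E\cF}\ge Dr\big(\frac\delta{60\eps}-4\big)$. This suffices because $\eps\le\delta/480$.
\end{proof}

The two lemmas give $8ND\min\{m,r\}\ge(\delta Dr/(120\eps))^2$, which proves the theorem.
\end{proof}

\section{Upper bound}
We match Theorem~\ref{thm:lb} with one-way strategies.

\begin{theorem}\label{thm:full}
Let $1\le a\le\din$, $1\le b\le\dout$ and $\eps\le1$. A non-adaptive one-way strategy with ancillas of dimension $a$ and stored systems of dimension $ab$ learns all channels with
\[
N=\cO\left(\frac{\din^3\dout^3}{ab\,\eps^2}\right).
\]
For $b=1$, it measures each output by itself and stores only the ancilla.
\end{theorem}
The four extreme choices of $(a,b)$ give the table. For \eqref{eq:anc}, put $w=\min\{m,k\dout,D\}$, $b=\min\{w,\dout\}$ and $a=\lfloor w/b\rfloor$. Then $a\le\min\{k,\din\}$ and $w/2\le ab\le w$.

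\begin{theorem}\label{thm:rank}
Let $m\ge1$, $\din/\dout\le r\le D$ and $\eps\le1$. A one-way strategy with stored systems of dimension $m$ learns channels of Kraus rank at most $r$ with
\[
N=\cO\left(\frac{\din\dout r^2}{\min\{m,r\}\,\eps^2}\right).
\]
\end{theorem}

The \emph{cost} of a procedure is its expected number of uses. Stopping at $100$ times our bound on the cost gives a fixed budget, and adds at most $1/100$ to the failure probability. Both algorithms use the following readout. Its outcomes are continuous, but we keep only approximate estimates computed from them, and these can be rounded to a finite grid.

\begin{lemma}\label{lem:read}
Let $F_1,\dots,F_n\in\C^{\mu\times D}$ and $\sigma\succeq0$ satisfy $\sum_iF_i^\dagger F_i\preceq\sigma\otimes I$, and put $\omega_i=F_iCF_i^\dagger$. At cost $\tr\sigma$, with ancillas of dimension $\operatorname{rank}\sigma$ and stored systems of dimension $\mu$, one can obtain matrices distributed as
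\[
\hat\omega_i=(\sqrt{\omega_i}+G_i)(\sqrt{\omega_i}+G_i)^\dagger-\mu I ,
\]
where the $G_i$ are independent $\mu\times\mu$ Gaussian matrices.
\end{lemma}
\begin{proof}
Let $\lambda=\tr\sigma$. Use the channel a Poisson$(\lambda)$ number of times on $\sum_j\sqrt{\sigma/\lambda}\,\ket j\otimes\ket j$. Each use yields $\sqrt\sigma C\sqrt\sigma/\lambda$. Apply the instrument with Kraus operators $F_i\sigma^{-1/2}$ (inverse on the support), completed by an outcome on which the system is discarded. By Poisson splitting, we hold Poisson$(\tr\omega_i)$ copies of $\omega_i/\tr\omega_i$, independently for each $i$.

Fix $i$ and drop the index. For each $t$ there is a channel that maps $\rho^{\otimes t}$ to $\E_U\big(\ket{\sqrt\rho U}\bra{\sqrt\rho U}\big)^{\otimes t}$ for every state $\rho$ on $\C^\mu$ \cite[Lemma~2.11]{TWZ25}. Here $U$ is a Haar unitary and matrices are viewed as vectors of $\C^{\mu^2}$. Apply this channel to the $t$ copies we hold. Then measure the POVM $\frac1{t!}(\ket Z\bra Z)^{\otimes t}\,d\gamma(Z)$ on the symmetric subspace, where $\gamma$ is the law of a Gaussian matrix. With respect to $\gamma$, the outcome has density
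\[
e^{-\tr\omega}\,\E_U\sum_{t\ge0}\frac{|\langle Z,\sqrt\omega U\rangle|^{2t}}{(t!)^2}
=\E_U\exp\big(2\operatorname{Re}\langle Z,\sqrt\omega U\rangle-\tr\omega\big).
\]
The equality follows by averaging the right side over the global phase of $U$. This is the density of $\sqrt\omega U+G$. Return $ZZ^\dagger-\mu I$, which has the stated law because $GU^\dagger$ is Gaussian.
\end{proof}

\subsection{Arbitrary channels}
Split the input coordinates into $n_1=\lceil\din/a\rceil$ groups of size at most $a$. Let $P_i\in\C^{a\times\din}$ select the $i$-th group, with zero rows if needed. Define $Q_j\in\C^{b\times\dout}$ for $j\le n_2=\lceil\dout/b\rceil$ in the same way. The letters $\zeta,\xi$ range over $\{\pm1,\pm\mathrm i\}$. We have
\begin{equation}\label{eq:Q}
\sum_{j,j',\xi}(Q_j+\xi Q_{j'})^\dagger(Q_j+\xi Q_{j'})=8n_2I .
\end{equation}

\begin{algorithm}[ht]
\caption{Non-adaptive tomography with $ab$-dimensional stored systems.}\label{alg:full}
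\begin{enumerate}
\item Set $t=c\,\dout D/\eps^2$ for a large universal constant $c$.
\item For each $(i,i',\zeta)$, put $P=P_i+\zeta P_{i'}$. Apply Lemma~\ref{lem:read} with $\sigma=8n_2tP^\dagger P$ to the matrices $\sqrt t\,P\otimes(Q_j+\xi Q_{j'})$. This gives $\hat\omega_\alpha$ for every $\alpha=(i,i',\zeta,j,j',\xi)$.
\item Return a Choi matrix closest in $\|\cdot\|_\diamond$ to
$\tilde C=\frac1{16t}\sum_\alpha\zeta\xi\,(P_i\otimes Q_j)^\dagger\,\hat\omega_\alpha\,(P_{i'}\otimes Q_{j'})$.
\end{enumerate}
\end{algorithm}

\paragraph{Correctness} Each $\sigma$ in Algorithm~\ref{alg:full} has rank at most $a$, and the total cost is $\cO(tn_1^2n_2a)=\cO(D^3/(ab\eps^2))$. The operator $P\sigma^{-1/2}$ is proportional to an isometry on the ancilla, which gives the claim about $b=1$.

Replacing each $\hat\omega_\alpha$ by $\omega_\alpha$ in $\tilde C$ gives exactly $C$, by polarization. Fix $\zeta,\xi$ and put $\mu=ab$. The corresponding part of $16t(\tilde C-C)$ is $\zeta\xi(E_1+E_2+E_3)$, where $E_1,E_2,E_3$ are the block matrices with blocks
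\[
\sqrt{\omega_\alpha}\,G_\alpha^\dagger,\qquad G_\alpha\sqrt{\omega_\alpha},\qquad G_\alpha G_\alpha^\dagger-\mu I
\]
in position $((i,j),(i',j'))$, with the padding deleted. From $\tr_2C=I$ and \eqref{eq:Q},
\[
\sum_{j,j'}\tr_2\omega_\alpha\preceq32tn_2I,\qquad\|\omega_\alpha\|_\infty\le b\,\|\tr_2\omega_\alpha\|_\infty\le16tb .
\]
For a unit vector $\psi$, put $\psi_i=P_i\psi$. Then
\[
\E\|(\bra\psi\otimes I)E_1\|_2^2\le\mu\sum_{i,i',j,j'}\bra{\psi_i}\tr_2\omega_\alpha\ket{\psi_i},\qquad
\E\|(\bra\psi\otimes I)E_2\|_2^2\le b\sum_{i,i',j,j'}\|\psi_i\|^2\tr\omega_\alpha .
\]
Both right sides are at most $32t\mu n_1n_2\le128tD$. Both norms are $4\sqrt{tb}$-Lipschitz functions of the Gaussian matrices. Gaussian concentration and a net over $\psi$ give
\[
\E\|E_1\|_\star+\E\|E_2\|_\star\lesssim\sqrt{tD}+\sqrt{tb\din}\lesssim\sqrt{tD}.
\]
For unit vectors $v,w$ with blocks $v_{ij},w_{i'j'}$, the number $v^\dagger E_3w$ is a sum of independent centered terms, one for each column of each $G_\alpha$. Their subexponential norms are $\cO(\|v_{ij}\|\|w_{i'j'}\|)$. So these norms are $\cO(1)$ and their squares sum to $\cO(\mu)$. Bernstein's inequality and (F3) give $\E\|E_3\|_\infty\lesssim\sqrt{\mu D}+D\lesssim D$. By \eqref{eq:norms},
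\[
\E\|\tilde C-C\|_\diamond\lesssim\sqrt{\dout D/t}+\dout D/t .
\]
The last step of the algorithm at most doubles the error. For $c$ large, Markov's inequality proves Theorem~\ref{thm:full}.\qed

\subsection{Channels of bounded Kraus rank}
From now on we assume $m\le r$, without loss of generality. A \emph{probe} is a matrix $F$ with $D$ columns such that $F^\dagger F\preceq\sigma\otimes I$ for some state $\sigma$. The matrix $\Gamma_F=FCF^\dagger$ has trace at most $1$ and rank at most $r$. We may add zero rows to a probe, or restrict its target space to its range. We write $[F_1;\dots;F_n]$ for the vertical stack of $n$ probes divided by $\sqrt n$, which is again a probe.

The cost bounds below hold whether or not earlier estimates were correct. If a required choice does not exist, the algorithm stops and fails. We first estimate linear statistics of $\Gamma_F$. This is where the factor $m$ is gained.

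\begin{lemma}\label{lem:stat}
Let $F$ be a probe with $\ell$ rows and $\|\Gamma_F\|_\infty\le\theta$, and let $s\ge1$. Given at most $e^s$ matrices $T$ with $\|T\|_2\le1$, one can estimate all the numbers $\tr(T\Gamma_F)$ to within $\gamma$, with probability at least $1-e^{-s}$, at cost
\[
\cO\left(\frac{r\theta s}{m\gamma^2}+\frac{m(\ell+s+m)}{r\theta}\right).
\]
\end{lemma}
\begin{proof}
It suffices to treat $2e^s$ Hermitian matrices $T$. Put $\Gamma=\Gamma_F/(r\theta)$, so that $\tr\Gamma\le1$ and $\|\Gamma\|_\infty\le1/m$. Draw independent $m\times\ell$ Gaussian matrices $S_1,\dots,S_n$, and apply Lemma~\ref{lem:read} to the matrices $\sqrt{m/(r\theta)}\,S_iF$. By (F1) and (F2), the cost is
\begin{equation}\label{eq:cost}
\frac m{r\theta}\,\E\Big\|\sum_iS_i^\dagger S_i\Big\|_\infty\lesssim\frac{m(nm+\ell)}{r\theta}.
\end{equation}
Drop the index $i$, so that $\omega=mS\Gamma S^\dagger$. For a given $T$, put $A=STS^\dagger-\tr T$ and
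\[
z=m^{-3}\tr(A\hat\omega)=m^{-2}\tr(AS\Gamma S^\dagger)+m^{-3}\tr\big(A(\hat\omega-\omega)\big).
\]
The second term has mean zero given $S$. Wick's formula gives $\E\tr(STS^\dagger S\Gamma S^\dagger)=m^2\tr(T\Gamma)+m\tr T\tr\Gamma$. Hence $\E z=\tr(T\Gamma)$.

By (F1) and (F2), the following bounds hold in $L^{6m}$:
\[
\|S\sqrt\Gamma\|_\infty\lesssim1,\qquad\|G\|_\infty\lesssim\sqrt m,\qquad\|ST\|_2\lesssim\sqrt m,\qquad\|A\|_2\lesssim m .
\]
For the last one, note that $\E\|A\|_2^2=m^2\|T\|_2^2$ and that the gradient of $\|A\|_2$ has norm at most $2\|ST\|_2$. The gradient of the first term of $z$ in $S$, and that of the second term in $G$, are
\[
2m^{-2}(AS\Gamma+S\Gamma S^\dagger ST)\qquad\text{and}\qquad2m^{-3}A(\sqrt\omega+G).
\]
We have $\|S\Gamma\|_\infty\le\|S\sqrt\Gamma\|_\infty/\sqrt m$ and $\|\sqrt\omega\|_\infty=\sqrt m\|S\sqrt\Gamma\|_\infty$. By H\"older's inequality, the $2$-norms of both gradients are $\cO(m^{-3/2})$ in $L^{2m}$.

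Let $\bar z$ be the mean of $n'$ independent copies of $z$, and let $p=2\min\{s,m\}$. Apply (F1) to the mean of the first terms and, conditionally on the $S_i$, to the mean of the second terms. With the triangle inequality in $L^{p/2}$, this gives
\[
\|\bar z-\tr(T\Gamma)\|_{L^p}\lesssim\sqrt{p/(n'm^3)} .
\]
Take the median of $q=\lceil s/m\rceil$ independent such means, and note that $2s\le pq\le4s$. By Markov's inequality, the error of the median exceeds $c$ times this $L^p$ norm with probability at most $2^qc^{-pq/2}$. This is at most $e^{-3s}$ for a large constant $c$, so a union bound covers all $T$. After multiplying by $r\theta$, the error is at most $\gamma$ for some $n'\lesssim1+p(r\theta)^2/(m^3\gamma^2)$. Substituting $n=qn'$ in \eqref{eq:cost} gives the stated cost.
\end{proof}

In particular, take $T=\ket v\bra w$ with $v,w$ in a net. By (F3), any matrix that matches all the estimates to within $\gamma$ is within $4\gamma$ of $\Gamma_F$ in operator norm. If $\ell\ge r$, $\gamma\le\theta$ and $u\ge1$, failure probability $e^{-u}$ costs
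\begin{equation}\label{eq:op}
\cO\big(u\ell r\theta/(m\gamma^2)\big).
\end{equation}
Iterating this estimate removes the assumption on $\|\Gamma_F\|_\infty$.

\begin{lemma}\label{lem:mult}
Let $F$ be a probe with $\ell\ge r$ rows, and let $\theta>0$ and $u\ge1$. At cost $\cO(u\ell r/(m\theta))$, one can find $Y$ such that, with probability at least $1-e^{-u}$,
\[
\Gamma_F+\theta\preceq Y\preceq2(\Gamma_F+\theta).
\]
\end{lemma}
\begin{proof}
If $\theta\ge1$, take $Y=2\theta I$. Suppose now that $Y'$ satisfies the conclusion for $2\theta$. Then $F'=\sqrt{2\theta}\,Y'^{-1/2}F$ is a probe with $\|\Gamma_{F'}\|_\infty\le2\theta$. Estimate $\Gamma_{F'}$ to within $\theta/6$ in operator norm. Undoing the conjugation gives a Hermitian $\hat\Gamma$ with
\[
\pm(\hat\Gamma-\Gamma_F)\preceq Y'/12\preceq(\Gamma_F+\theta)/3 .
\]
So $Y=\frac32(\hat\Gamma+\theta)$ satisfies the conclusion for $\theta$. Give the step that reaches $2^j\theta$ failure probability $e^{-u-j-1}$. By \eqref{eq:op} it costs $\cO((u+j)2^{-j}\ell r/(m\theta))$. Summing over $j\ge0$ proves the lemma.
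\end{proof}

Next we measure how much of the channel a probe misses. For $\eta>0$ and a matrix $B$, define
\begin{align*}
R_\eta(F,B)&=(I-BF)C(I-BF)^\dagger+\eta BB^\dagger,\\
R_\eta(F)&=C-CF^\dagger(\Gamma_F+\eta)^{-1}FC=\eta K(\eta+K^\dagger F^\dagger FK)^{-1}K^\dagger .
\end{align*}
Completing the square shows that $R_\eta(F)\preceq R_\eta(F,B)$, with equality at the \emph{minimizer} $B=CF^\dagger(\Gamma_F+\eta)^{-1}$. The formulas also give
\begin{equation}\label{eq:R1}
0\preceq R_\eta(F)\preceq C,\qquad R_\eta([F_1;F_2])\preceq2R_\eta(F_i)\quad(i=1,2).
\end{equation}
Since $FR_\eta(F)F^\dagger=\eta\Gamma_F(\Gamma_F+\eta)^{-1}$, we have
\begin{equation}\label{eq:R2}
\|FR_\eta(F)F^\dagger\|_\infty\le\eta,\qquad\tr\big(FR_\eta(F)F^\dagger\big)\le r\eta .
\end{equation}
The next lemma turns a probe into an estimate of the channel, together with a computable error bound.

\begin{lemma}\label{lem:est}
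Let $F$ be a probe with $\ell$ rows, and let $0<\eta\le1/r$ and $u\ge1$. At cost $\cO(u(D+\ell)/(m\eta^2))$, one can find a Choi matrix $\hat C$, a probe $F'$ with $r$ rows, and matrices $B,M$ such that, with probability at least $1-4e^{-u}$,
\[
\tr_2R_\eta(F',B)\preceq M\lesssim\tr_2R_\eta(F)+r\eta,\qquad\|\hat C-C\|_\diamond\le2\|M\|_\infty .
\]
\end{lemma}
\begin{proof}
We call Lemmas~\ref{lem:stat} and~\ref{lem:mult} twice each, and assume that all four calls succeed.

\emph{Step 1: shrinking the probe.} Obtain $Y$ from Lemma~\ref{lem:mult} with $\theta=\eta$. Let $P$ be its spectral projector for $(2\eta,\infty)$. Then $\operatorname{rank}P\le r$ and $(I-P)\Gamma_F(I-P)\preceq\eta$. So $F'=P(I+rY)^{-1/2}F$ is a probe with $r$ rows, and $\|\Gamma_{F'}\|_\infty\le1/r$.

Put $\Sigma=K^\dagger F^\dagger FK$ and $\Sigma'=K^\dagger F'^\dagger F'K$. Since $I+rY\preceq3(I+r\Gamma_F)$,
\[
\Sigma'+\eta\succeq K^\dagger F^\dagger(I+rY)^{-1}FK\succeq\tfrac13\Sigma(I+r\Sigma)^{-1}.
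\]
Thus $4(\Sigma'+\eta)\succeq\eta+\Sigma(I+r\Sigma)^{-1}$. For $x\ge0$ we have $\frac\eta{\eta+x/(1+rx)}\le\frac\eta{\eta+x}+r\eta$. Therefore
\begin{equation}\label{eq:shrink}
R_\eta(F')\preceq4R_\eta(F)+4r\eta C .
\end{equation}

\emph{Step 2: estimating $CF'^\dagger$.} Apply Lemma~\ref{lem:mult} to the probe $I/\sqrt{\din}$ with $\theta=1/r$. Choose a Choi matrix $C_0$ that satisfies its conclusion in place of $C$. Put
\[
W=(I+rC_0/\din)^{1/2},\qquad H=W^{-1}/\sqrt{\din}.
\]
Then $C/\din\preceq2W^2/r$, so $H$ is a probe with $\|\Gamma_H\|_\infty\le2/r$. Hence Lemma~\ref{lem:stat} applies to $[H;F']$ with $\theta=2/r$. We use it twice, with a small universal constant $c$.

The first call is the operator norm estimate \eqref{eq:op} with $\gamma=c\eta$. For the second, split the $r$ columns of the off-diagonal block $HCF'^\dagger/2$ into at most $2r/g$ groups of size at most $g=\lceil\din/\dout\rceil\le r$. For each resulting submatrix $X$, estimate $\tr[U^\dagger(\bra\psi\otimes I)X]$, where $\psi$ ranges over a net of unit vectors and $U$ over a net of matrices of unit $2$-norm. There are $e^{\cO(\dout g)}$ such statistics. We take $s=\Theta(u\dout g)$ and $\gamma=c\eta\sqrt{g/\din}$. Since $m\eta\le1$ and $\dout g\le2D$, each call costs $\cO(uD/(m\eta^2))$. The two calls to Lemma~\ref{lem:mult} are also within the stated cost, because $r\le1/\eta$.

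Let $\hat C$ be any Choi matrix that matches all these estimates to their accuracy; $C$ is one. Put $\Delta=C-\hat C$ and $E=\Delta F'^\dagger$. The square of $\|\cdot\|_\star$ is subadditive over groups of columns. So for $c$ small, (F3) gives
\[
\|F'\Delta F'^\dagger\|_\infty\le\frac\eta4,\qquad\|HE\|_\infty\le\frac\eta4,\qquad\|HE\|_\star^2\le\frac{r\eta^2}{4\din}.
\]
We have $E=\sqrt{\din}\,WHE$ and $(W-I)^2\preceq rC_0/\din$. Hence
\begin{equation}\label{eq:E}
\|E\|_\star\le\sqrt{\din}\,\|HE\|_\star+\sqrt{\din}\,\|W-I\|_\star\|HE\|_\infty\le\eta\sqrt r .
\end{equation}

\emph{Step 3: bounding the error.} Write $R(B)=R_\eta(F',B)$, and let $\hat R(B)$ be the same expression with $\hat C$ in place of $C$. For every $B$,
\[
R(B)-\hat R(B)-\Delta=BF'\Delta F'^\dagger B^\dagger-EB^\dagger-BE^\dagger ,
\]
and so
\begin{equation}\label{eq:stab}
\pm\big(R(B)-\hat R(B)-\Delta\big)\preceq\tfrac\eta2BB^\dagger+\tfrac4\eta EE^\dagger .
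\end{equation}
Now $\tr_2\Delta=0$, and $\eta BB^\dagger$ is dominated by both $R(B)$ and $\hat R(B)$. With \eqref{eq:E} we get
\[
\tr_2R(B)\preceq\tfrac32\tr_2\hat R(B)+4r\eta,\qquad\tr_2\hat R(B)\preceq\tfrac32\tr_2R(B)+4r\eta .
\]
Return the minimizer $B$ of $\hat R$, and $M=\frac32\tr_2\hat R(B)+4r\eta$. The first inequality gives $\tr_2R(B)\preceq M$. The second, applied at the minimizer of $R$, gives $M\lesssim\tr_2R_\eta(F')+r\eta$, and \eqref{eq:shrink} lets us replace $F'$ by $F$. Finally, \eqref{eq:stab} gives $\pm\Delta\preceq R(B)+\frac32\hat R(B)+\frac4\eta EE^\dagger$. The partial trace of the right side is at most $2M$.
\end{proof}

Set $\eta=\eps/r$ and $L=\lceil\log_2(D/r)\rceil+1$. It remains to find a probe with $\tr_2R_\eta(F)\lesssim\eps$. Algorithm~\ref{alg:rank} first finds a space of dimension at most $Lr$ that nearly contains the Kraus operators. It then searches for the probe inside this space, where estimates are cheap. The universal constant $c_0$ is fixed in the analysis. Probes attached to a zero subspace are omitted.

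\begin{algorithm}[ht]
\caption{Tomography of a channel of Kraus rank at most $r$ with bandwidth $m$.}\label{alg:rank}
\begin{enumerate}
\item \emph{Reduce the dimension.} Start with $j=1$ and $S_1=\C^{\din}$, and write $s_j=\dim S_j$. While $s_j\dout>r$:
\begin{itemize}
\item Apply Lemma~\ref{lem:est} to the compression of $C$ to $S_j\otimes\C^{\dout}$, with the probe $I/\sqrt{s_j}$, parameter $\eta/j^2$ and $u=j+6$. Call its outputs $F',B,M$ respectively $F_j,B_j,M_j$.
\item Let $S_{j+1}$ be spanned by the top $\lfloor s_j/2\rfloor$ eigenvectors of $M_j$. Let $P_j$ project onto its orthogonal complement in $S_j$. Increase $j$.
\end{itemize}
At the final index $J\le L$, let $P_J$ project onto $S_J$, and put $F_J=P_J/\sqrt{s_J}$ and $B_J=\sqrt{s_J}P_J$. Set $F_0=[F_1;\dots;F_J]$ and $B_0=\sqrt J\,(P_1B_1,\dots,P_JB_J)$.
\item \emph{Search for inputs.} For $t=1,\dots,n$, where $n=\lceil4L/c_0\rceil$:
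\begin{itemize}
\item Let $\sigma_t$ be the state proportional to $\exp(-\sum_{t'<t}g_{t'})$. Put $\tilde F_t=Q_t\sqrt{\sigma_t}$, where $Q_t$ projects onto the range of $\sqrt{\sigma_t}B_0$.
\item Obtain $Y$ from Lemma~\ref{lem:mult} for $[F_0;\tilde F_t/\sqrt L]$, with $\theta=\eta/(2L)$ and $u=\ln(100n)$. Let $Z_t$ be the Schur complement of the lower right block of $2Y$.
\item Put $\tilde M_t=\tr_2(B_0Z_tB_0^\dagger)+\eps$ and $g_t=\eps\tilde M_t^{-1}$.
\end{itemize}
\item \emph{Estimate.} Let $\Pi$ be the spectral projector of $\bar g=\frac1n\sum_tg_t$ for $[0,c_0/4)$. Put $\bar F=[\tilde F_1;\dots;\tilde F_n]$ and $F_*=\Pi/\sqrt{\tr\Pi}$. Apply Lemma~\ref{lem:est} to $F=[\bar F;F_*]$ with parameter $\eta$ and $u=6$, and return $\hat C$.
\end{enumerate}
\end{algorithm}

\paragraph{Correctness} The failure probabilities of all calls sum to at most $3/100$. We assume that all calls succeed, and treat the three phases in order.

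\emph{Phase 1.} The compression of $C$ to $S_j\otimes\C^{\dout}$ is a Choi matrix of rank at most $r$, and its probes are probes for $C$. So Lemma~\ref{lem:est} applies, with $s_j\dout$ in place of $D$. By \eqref{eq:R2}, $\tr M_j\lesssim s_j\eps/j^2$. Removing the top half of the spectrum leaves $\|P_jM_jP_j\|_\infty\lesssim\eps/j^2$. The lower bound on $M_j$ in Lemma~\ref{lem:est} then gives
\[
\|P_j(K-B_jF_jK)\|_\star^2\lesssim\eps/j^2,\qquad\|P_jB_j\|_\star^2\lesssim r .
\]
For $j=J$ these two quantities are $0$ and $s_J\dout\le r$. The $P_j$ are mutually orthogonal and sum to $I$. So $X=K-B_0F_0K$ equals $\sum_jP_j(K-B_jF_jK)$, and $\tr_2B_0B_0^\dagger$ is block diagonal. Using Cauchy--Schwarz for $X$, we obtain
\begin{equation}\label{eq:X}
\|X\|_\star^2\lesssim\sum_j\eps/j^2\lesssim\eps,\qquad\|B_0\|_\star^2\lesssim Lr .
\end{equation}
The probes $F_0$ and $\tilde F_t$ have at most $Lr$ rows.

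\emph{Phase 2.} Write $R_t=R_\eta(\tilde F_t)$. The matrix $2Y$ lies between
\[
\begin{pmatrix}\Gamma_{F_0}+\eta/L&F_0C\tilde F_t^\dagger/\sqrt L\\ \tilde F_tCF_0^\dagger/\sqrt L&(\Gamma_{\tilde F_t}+\eta)/L\end{pmatrix}
\]
and twice this matrix. Schur complements are monotone and homogeneous, so $Z_t$ lies between $F_0R_tF_0^\dagger+\eta/L$ and twice that. We have $R_t=KAK^\dagger$ with $0\preceq A\preceq I$, and $B_0F_0K=K-X$. Hence each of $R_t$ and $B_0F_0R_tF_0^\dagger B_0^\dagger$ is at most twice the other plus $2XX^\dagger$. With \eqref{eq:X}, this gives
\begin{equation}\label{eq:Mt}
\tr_2R_t\lesssim\tilde M_t\lesssim\tr_2R_t+\eps .
\end{equation}
Since $(I-Q_t)\sqrt{\sigma_t}K=(I-Q_t)\sqrt{\sigma_t}X$, the bounds \eqref{eq:R1}, \eqref{eq:R2} and \eqref{eq:X} give
\[
\tr(\sigma_tR_t)\le\tr(\tilde F_tR_t\tilde F_t^\dagger)+\|(I-Q_t)\sqrt{\sigma_t}K\|_2^2\le r\eta+\|X\|_\star^2\lesssim\eps .
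\]
By Jensen's inequality, $\tr(\sigma_tg_t)\ge\eps/\tr(\sigma_t\tilde M_t)\ge c_0$ for a universal $c_0>0$. This defines $c_0$.

As $0\prec g_t\preceq I$, we have $e^{-g_t}\preceq I-g_t/2$. Applying the Golden--Thompson inequality at each round gives
\[
\tr e^{-n\bar g}\le\din(1-c_0/2)^n\le\din e^{-c_0n/2}.
\]
Each eigenvalue of $\bar g$ below $c_0/4$ contributes at least $e^{-c_0n/4}$ to the left side. Therefore $\tr\Pi\le\din e^{-L}\le r/\dout$.

\emph{Phase 3.} Let $\tilde B_t$ be the minimizer for $\tilde F_t$. Put $W_t=\bar g^{-1}g_t$, so that $\frac1n\sum_tW_t=I$. For $B=(W_1\tilde B_1,\dots,W_n\tilde B_n)/\sqrt n$ we have $I-B\bar F=\frac1n\sum_tW_t(I-\tilde B_t\tilde F_t)$. Convexity of $A\mapsto AA^\dagger$ gives $R_\eta(\bar F)\preceq R_\eta(\bar F,B)\preceq\frac1n\sum_tW_tR_tW_t^\dagger$. By \eqref{eq:Mt},
\[
\tr_2R_\eta(\bar F)\lesssim\frac1n\sum_tW_t(\eps g_t^{-1})W_t^\dagger=\eps\,\bar g^{-1}.
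\]
On the range of $I-\Pi$, the right side is at most $4\eps/c_0$. For the range of $\Pi$, \eqref{eq:R2} gives
\[
\Pi\,\tr_2R_\eta(F_*)\,\Pi\preceq\eta\dout\tr\Pi\le\eps .
\]
By \eqref{eq:R1}, both diagonal blocks of $\tr_2R_\eta(F)$ have norm $\cO(\eps)$. This matrix is positive semidefinite, so its norm is $\cO(\eps)$ too. Lemma~\ref{lem:est} now gives $\|\hat C-C\|_\diamond\lesssim\eps$.

It remains to count the uses. Since $s_j\le2^{1-j}\din$, Phase 1 costs
\[
\sum_j\cO\big(j^52^{-j}D/(m\eta^2)\big)=\cO\big(D/(m\eta^2)\big).
\]
Phase 2 makes $\cO(L)$ calls, each of cost $\cO(L^3r^2/(m\eta))$. Since $L^4\lesssim D/r$ and $r\le1/\eta$, it also costs $\cO(D/(m\eta^2))$. The final probe has $\cO(L^2r)=\cO(D)$ rows, so the same bound holds for Phase 3. The total cost is $\cO(Dr^2/(m\eps^2))$. Dividing $\eps$ by a universal constant proves Theorem~\ref{thm:rank}.\qed

\section{Conclusion and open questions}
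We have determined, up to universal constants, how the number of uses in process tomography depends on the quantum communication allowed per use. Several cases are left open. Our lower bound assumes $r\dout\ge2\din$. Some such condition is needed for two-way strategies, since unitaries on $\C^d$ can be learned with $\cO(d^2/\eps)$ coherent uses \cite{HKOT23}. What bandwidth does this $1/\eps$ scaling require? Also, Algorithm~\ref{alg:rank} uses ancillas of dimension $\din$, and we do not know the analogue of \eqref{eq:anc} under a rank promise. Finally, that algorithm estimates exponentially many statistics from its data. Can the rate \eqref{eq:main} be reached in polynomial time?

\begin{thebibliography}{KLMR26}
\bibitem[BGM26]{BGM26} C. Bravo-Prieto, W. Gong, A. A. Mele. Quantum memory advantage for quantum process tomography. arXiv:2607.13476.
\bibitem[Bha97]{Bha97} R. Bhatia. \emph{Matrix Analysis}. Springer, 1997.
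\bibitem[BH\"O20]{BHO20} L. P. Barnes, Y. Han, A. \"Ozg\"ur. Lower bounds for learning distributions under communication constraints via Fisher information. \emph{J. Mach. Learn. Res.} 21, 2020.
\bibitem[CDSW26]{CDSW26} K. Chen, M. Doosti, R. Sweke, C. Wadhwa. Distributed quantum property testing with quantum carrier pigeons. arXiv:2609.08864.
\bibitem[CGO+26]{CGO26} K. Chen, F. Girardi, A. Oufkir, N. Yu, Z. Zhang. Quantum channel tomography: optimal bounds and a Heisenberg-to-classical phase transition. arXiv:2604.17369.
\bibitem[CLL24]{CLL24} S. Chen, J. Li, A. Liu. An optimal tradeoff between entanglement and copy complexity for state tomography. STOC 2024.
\bibitem[CO26a]{CO26a} K. Chen, A. Oufkir. Near-optimal incoherent tomography of low-rank quantum channels. arXiv:2609.23752.
\bibitem[CO26b]{CO26b} K. Chen, A. Oufkir. Quantum channel tomography: optimal bounds in the near-boundary regime. arXiv:2611.03639.
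\bibitem[DM14]{DM14} R. Demkowicz-Dobrza\'nski, L. Maccone. Using entanglement against noise in quantum metrology. \emph{Phys. Rev. Lett.} 113, 2014.
\bibitem[DSW26]{DSW26} M. Doosti, R. Sweke, C. Wadhwa. Distributed quantum property testing with communication constraints. arXiv:2604.05962.
\bibitem[FI08]{FI08} A. Fujiwara, H. Imai. A fibre bundle over manifolds of quantum channels and its application to quantum statistics. \emph{J. Phys. A} 41, 2008.
\bibitem[GL95]{GL95} R. D. Gill, B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 1995.
\bibitem[GM00]{GM00} R. D. Gill, S. Massar. State estimation for large ensembles. \emph{Phys. Rev. A} 61, 2000.
\bibitem[Hay98]{Hay98} M. Hayashi. Asymptotic estimation theory for a finite-dimensional pure state model. \emph{J. Phys. A} 31, 1998.
\bibitem[HKOT23]{HKOT23} J. Haah, R. Kothari, R. O'Donnell, E. Tang. Query-optimal estimation of unitary channels in diamond distance. FOCS 2023.
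\bibitem[KLMR26]{KLMR26} U. Keskin, J. Luo, M. Majid, M. Radzihovsky. Tight lower bounds for state tomography with limited entanglement. arXiv:2609.05718.
\bibitem[Kre95]{Kre95} I. Kremer. \emph{Quantum Communication}. Master's thesis, Hebrew University of Jerusalem, 1995.
\bibitem[LM19]{LM19} G. Lugosi, S. Mendelson. Near-optimal mean estimators with respect to general norms. \emph{Probab. Theory Related Fields} 175, 2019.
\bibitem[MB25]{MB25} A. A. Mele, L. Bittel. Optimal learning of quantum channels in diamond distance. arXiv:2512.10214.
\bibitem[NZ26]{NZ26} A. Nayak, X. Zhou. Optimal low-rank quantum state tomography with bounded-sample joint measurements. arXiv:2609.10514.
\bibitem[Ouf23]{Ouf23} A. Oufkir. Sample-optimal quantum process tomography with non-adaptive incoherent measurements. ISIT 2023.
\bibitem[Pis86]{Pis86} G. Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206, Springer, 1986.
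\bibitem[PSTW25]{PSTW25} A. Pelecanos, J. Spilecki, E. Tang, J. Wright. Mixed state tomography reduces to pure state tomography. arXiv:2511.15806.
\bibitem[SKKG22]{SKKG22} T. Surawy-Stepney, J. Kahn, R. Kueng, M. Guta. Projected least-squares quantum process tomography. \emph{Quantum} 6, 2022.
\bibitem[TWZ25]{TWZ25} E. Tang, J. Wright, M. Zhandry. Conjugate queries can help. arXiv:2510.07622.
\bibitem[Ver18]{Ver18} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}
\end{document}
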